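# The Space Complexity of Sequential Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory a learner needs when deletion requests keep arriving. The general theory of space-bounded unlearning covers a single request, and Ghazi et al. (2023) left the sequential case open. The oldest unlearning method, due to Cao and Yang (2015), stores a sum of features of the examples and subtracts the features of deleted ones. We prove that in the central-memory model this method is universal.

Suppose a deterministic learner on a finite example space $\mathcal Z$ can be unlearned through just **two** requests with $s$ bits, even with constant error, on datasets of size $\mathrm{poly}(n,|\mathcal Z|)$. Then on datasets of size $n$ its output can be recovered from a sum of $O(s^4)$ short integer features. Consequently, space-efficient unlearning for two requests, space-efficient unlearning for any number of requests, and having a short summation form are all equivalent. For randomized learners and approximate unlearning, $O(s)$ requests force a sum of $O(s)$ features.

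Finally, we show that tickets cannot get around central lower bounds after the first request. However long its tickets are, a two-request scheme needs as much central memory as a one-request scheme without tickets.

## 1 Introduction

Data protection laws let people withdraw their data from systems trained on it. Machine unlearning (Cao and Yang, 2015) makes this precise: after a deletion, the learner should return what it would have returned on the remaining data. A learner that keeps its training set can always retrain. A learner with little memory must decide in advance what to retain.

Ghazi et al. (2023) describe the ideal task as serving a sequence of learning and unlearning requests, and ask when small space suffices. Their definitions allow one deletion request, and they list lifting this restriction as an important direction (their Remark 3). Cherapanamjeri et al. (2025) bound the memory by combinatorial dimensions, again for one request. But users do not all leave together. Each request forces the learner to compress its state again without access to the data.

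Summation handles this easily. If the output depends only on $\sum_i\phi(z_i)$, a deletion is a subtraction. Least squares and naive Bayes work this way. We ask:

> *Which learners can serve a sequence of deletion requests in small space? Must they all be summations?*

### 1.1 Our Contributions

We answer the question for the central model, up to polynomial factors in memory. Table 1 lists the results.

| Given scheme, with $s$ bits of central memory | Requests served | Consequence |
|---|---|---|
| Central, deterministic learner | $2$ | Sum of $O(s^4)$ features (Theorem 3.1) |
| Central, any learner, approximate | $O(s)$ | Sum of $O(s)$ features (Theorem 4.1) |
| Tickets of any length | $2$ | Central one-request scheme with $s$ bits (Theorem 5.1) |
| Deterministic, short tickets | $3$ | Summation form (Corollary 5.3) |

*Table 1: Results for constant accuracy. In each row the given scheme is run on larger datasets than the resulting one.*

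**Two Requests Are as Hard as Many.** Our main result assumes nothing about how the scheme uses its memory.

**Informal Theorem 1** (see Theorem 3.1 and Corollary 3.2). *A deterministic learner has a space-efficient scheme for two requests if and only if it has a short summation form. It then has a space-efficient scheme for any number of deletions and insertions.*

The closest earlier results turn streaming algorithms into linear sketches (Li et al., 2014; Hosseini et al., 2019; Jiang et al., 2026). To our knowledge, they all need a number of state updates that grows with the dimension. Here the dimension is $|\mathcal Z|$, which is exponential in the length of one example. We need two requests.

**Approximate Versus Exact Unlearning.** A summation form unlearns exactly, which gives the following.

**Informal Theorem 2** (see Theorem 4.1). *If a learner can be approximately unlearned through $O(s)$ requests with $s$ bits, then a learner with nearly the same guarantees can be exactly unlearned through any number of requests with $O(s\log(ns))$ bits.*

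**Tickets.** In the ticketed model, users keep short records and return them when they leave. For one request this can save exponentially much memory.

**Informal Theorem 3** (see Theorem 5.1 and Corollary 5.2). *One-request central lower bounds also hold for two-request ticketed schemes, whatever the ticket length.*

### 1.2 Technical Overview

**Masking the Dataset.** We train on many copies of every example, so that deleting less than expected acts as an insertion. The initial counts and all requests but the last are random. The last request removes everything except a target dataset $x$. The memory states are then independent of $x$. Conditioned on them, the final answer is a fixed function of $Y-x$, where $Y$ is a sum of independent vectors, each restricted to a set of density about $2^{-s}$.

**From Sums to Features.** If $Y$ has $\Omega(s)$ summands, its large Fourier coefficients lie near the span of $O(s)$ frequencies. These become the features. The usual Fourier estimate would need $2^{\Omega(s)}$ copies of each example, which is useless because $s$ grows with the dataset size. A one-dimensional filter reduces this to polynomially many copies.

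**Creating the Missing Summands.** Two requests supply only two summands. The sampling method of Croot and Sisask (2010) finds a dense set of shifts that barely change the answer. Adding $O(s)$ such shifts brings us to the previous case.

## 2 Formalization of Sequential Unlearning

**Basic Notation.** Let $\mathcal Z$ be a set of $N\ge2$ examples and $\mathcal W$ a finite set of outputs, such as a hypothesis class. A dataset is a multiset $x\in\mathbb N^{\mathcal Z}$ of size $|x|=\sum_zx_z$. We write $\mathbf 1$ for the all-ones vector. A *learner* assigns to each dataset a distribution $P_x$ on $\mathcal W$. It is *deterministic* if $P_x$ is a point mass at some $F(x)$. Examples are empirical risk minimization (ERM) with fixed tie-breaking, and testing whether $x$ is realizable by a class.

**Definition 2.1** (Central scheme). An *$R$-request scheme for size $n$ with memory $s\ge1$* has a random seed $\omega$, which is not charged to its memory. On a dataset $x_0$ with $|x_0|\le n$ it stores $\sigma_0=\mathsf{Learn}_\omega(x_0)\in\{0,1\}^s$. Request $j\le R$ is a possibly empty multiset $y_j\le x_{j-1}$, and leaves $x_j=x_{j-1}-y_j$. The scheme computes
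$$(\sigma_j,w_j)=\mathsf{Unlearn}_{\omega,j}(\sigma_{j-1},y_j)\in\{0,1\}^s\times\mathcal W .$$
It is an *$(\varepsilon,\delta)$-scheme* if, for every fixed dataset and request sequence, every $j$ and every $E\subseteq\mathcal W$,
$$\Pr[w_j\in E]\le e^{\varepsilon}P_{x_j}(E)+\delta .$$
For a deterministic learner this says $\Pr[w_j\ne F(x_j)]\le\delta$, and we call $\delta$ the *error*. The scheme is *deterministic* if it has no seed and error zero.

For $R=1$, this includes the models of Ghazi et al. (2023) and Cherapanamjeri et al. (2025). They present datasets as lists. Sorted lists stay sorted under deletion, so a scheme for lists yields one for multisets. We take $\mathsf{Unlearn}$ to be defined arbitrarily on invalid requests. Following Ghazi et al., *space-efficient* means memory $\mathrm{poly}(\log n,\log N,\log|\mathcal W|)$ for every $n$.

**Definition 2.2** (Ticketed scheme). Each example belongs to a user, and $\mathsf{Learn}$ also gives each user a $p$-bit *ticket*, which never changes. A request is a set of remaining users. $\mathsf{Unlearn}$ receives the multiset of their (example, ticket) pairs. Correctness is defined as above.

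**Definition 2.3** (Summation form). A *summation form* of dimension $D$ and range $q$ is a possibly random pair consisting of a map $\phi:\mathcal Z\to\{0,\dots,q\}^D$ and a decoder $\mathsf{Dec}$. Its output on $x$ is $\mathsf{Dec}(\phi(x))$, where $\phi(x)=\sum_zx_z\phi(z)$. For size $n$, its memory is $D\lceil\log_2(nq+1)\rceil$.

A summation form serves any number of deletions and insertions, provided the size stays at most $n$. Its state always equals the state obtained by retraining with the same seed.

**Remark 2.4.** The seed of a summation form can be made short by the standard argument of Newman (1991). There are at most $(N+1)^n$ datasets and $2^{|\mathcal W|}$ events. By Hoeffding's inequality, some list of $O((n\log N+|\mathcal W|)/\eta^2)$ seeds preserves all output probabilities within $\eta$. An index into this list takes $O(\log(nN|\mathcal W|/\eta))$ bits.

Throughout, $c_0$ is a sufficiently large absolute constant.

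## 3 Do Further Requests Cost More Memory?

### 3.1 Two Requests Imply a Summation Form

**Theorem 3.1.** *Let $n\ge1$ and $0<\eta\le1/4$. Suppose a deterministic learner $F$ has a two-request central scheme for size $(nN/\eta)^{c_0}$ with memory $s$ and error $\delta$. Then there is a summation form of dimension*
$$O\big(\eta^{-2}(s+\log(1/\eta))^4\big)$$
*and range at most $(ns/\eta)^{c_0}$ that outputs $F(x)$ with probability at least $1-\delta-5\eta$ for each $x$ with $|x|\le n$. If the scheme is deterministic, the summation form can be taken deterministic and always correct.*

The proof is in Appendix C. A polynomial increase in dataset size does not affect space efficiency, so we obtain a characterization.

**Corollary 3.2.** *For a deterministic learner, the following are equivalent:*

1. *It has a space-efficient central scheme for two requests.*
2. *It has a space-efficient central scheme for arbitrarily many requests.*
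3. *It has a space-efficient summation form.*

*This holds when all three objects are deterministic, and also when all three may have error $1/3$.*

Indeed, (3) implies (2), and (2) implies (1). For the remaining implication take $\eta=1/64$. The error is then at most $1/3+5/64<1/2$, and a plurality vote over $O(\log(1/\delta'))$ independent copies reduces it to $\delta'$.

The resulting scheme also tolerates requests that depend on earlier answers. Fix the requester's coins and consider the requests it makes when all answers are correct. A union bound along this fixed sequence shows that $R$ answers are all correct with probability at least $1-R\delta'$.

### 3.2 Realizable Data

Ghazi et al. (2023) mostly require correctness only on datasets that are realizable by a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$.

**Corollary 3.3.** *A finite class has a space-efficient deterministic central ERM scheme on realizable data for two requests if and only if it has one for arbitrarily many deletion requests.*

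To see this, apply Theorem 3.1 once for each $h\in\mathcal H$, with $\mathcal Z$ the set of examples labeled by $h$. All datasets over this set are realizable, and we obtain a map $\phi_h$. The new scheme stores a hypothesis $h$ consistent with the initial data, together with $\phi_h(x)$.

**Open Problem 1.** Does a space-efficient scheme for one request already imply a space-efficient summation form?

## 4 Approximate Versus Exact Unlearning

With more requests, we can treat randomized learners and remove the fourth power.

**Theorem 4.1.** *Let $n\ge1$, $0<\eta\le1/4$ and $R=2s+6\lceil\log_2(1/\eta)\rceil+9$. Suppose a learner has an $R$-request central $(\varepsilon,\delta)$-scheme for size $(nN/\eta)^{c_0}$ with memory $s$. Then there is a summation form of dimension $O(s+\log(1/\eta))$ and range at most $(ns/\eta)^{c_0}$ whose output distribution $\widetilde P_x$ satisfies*
$$\widetilde P_x(E)\le e^\varepsilon P_x(E)+\delta+2\eta\qquad\text{for all }|x|\le n,\ E\subseteq\mathcal W .$$

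The proof is in Appendix D. Regard $\widetilde P$ as a new learner. For constant $\eta$, it has a $(0,0)$-scheme for any number of requests with $O(s\log(2ns))$ bits. If the original learner misses an accuracy target with probability $\alpha$, the new one misses it with probability at most $e^\varepsilon\alpha+\delta+2\eta$. Up to $2\eta$, this is the guarantee that the approximate scheme gave for its own answers.

## 5 Tickets After the First Request

**Theorem 5.1.**

1. *A two-request ticketed $(\varepsilon,\delta)$-scheme for size $nN$, with central memory $s$ and tickets of any length, yields a one-request central $(\varepsilon,\delta)$-scheme for size $n$ with memory $s$.*
2. *A deterministic $(R+1)$-request ticketed scheme for size $nN2^p$, with central memory $s$ and $p$-bit tickets, yields a deterministic $R$-request central scheme for size $n$ with memory $s$.*

For a labeled example $z$, let $\bar z$ be the same point with the other label. Call $z_1,\dots,z_d$ an *eluder sequence* for $\mathcal H$ if, for each $i$, some hypothesis is consistent with $z_1,\dots,z_{i-1},\bar z_i$. Applying the first reduction to the hard instance of Cherapanamjeri et al. (2025) gives the following.

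**Corollary 5.2.** *Suppose $\mathcal H$ has an eluder sequence of length $d$. Every two-request ticketed scheme that tests realizability for size $2d$ with error $\delta<1/2$ has central memory at least $(1-H_2(\delta))d$, where $H_2$ is the binary entropy.*

For thresholds on $d$ points, this is $\Omega(d)$ bits. For one request, $O(\log d\log n)$ bits of memory and ticket suffice (Cherapanamjeri et al., 2025). So a second request can cost exponentially more.

When tickets are too short to identify their holders, the full characterization applies.

**Corollary 5.3.** *Fix $\gamma\in(0,1]$. Suppose $F$ has a deterministic three-request scheme with space-efficient central memory and tickets of at most $(1-\gamma)\log_2n+\mathrm{poly}(\log N,\log|\mathcal W|)$ bits. Then $F$ has a space-efficient summation form.*

**Open Problem 2.** With longer tickets and many requests, our results place the memory between the one-request central cost and the cost of summation. Can it be much smaller than the latter?

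## Conclusion

In the central model, space-efficient sequential unlearning amounts to summation, and for deterministic learners this holds from the second request on. Our reductions bound memory and give no bound on running time. They use repeated examples and requests that delete most of the data, both of which the standard definitions allow. They do not apply to schemes with a small deletion budget.

## A Discussion of Related Works

**Memory in unlearning.** Ghazi et al. (2023) introduced tickets. Their central ERM scheme for realizable thresholds supports repeated requests, as Jayraj et al. (2026) note. Cherapanamjeri et al. (2025) pad a dataset with both labels of certain points so that deletions simulate insertions, and use this to extract a compression of the version space. Our masking is a randomized version of that device. Radić et al. (2026) study the memorization needed when retained data are unavailable. Work on sequential requests, such as Gupta et al. (2021) and Kuang and Xia (2026), mainly concerns accuracy, time and adaptivity.

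**Streaming and linear sketches.** Li et al. (2014) proved that turnstile algorithms correct on extremely long streams can be made linear. Hosseini et al. (2019) treated modular updates by conditioning on the states of a protocol and applying Chang's lemma, with a number of players at least linear in the dimension. Jiang et al. (2026) treated integer streams of polynomial length by a related Fourier argument. Theorem 4.1 follows this approach. Its gain is that the number of requests is $O(s)$, independent of $N$.

In communication terms, Theorem 3.1 concerns three players. The two-player statement over $\mathbb F_2$ was conjectured by Kannan et al. (2018) and is the analogue of Open Problem 1. Kallaugher and Price (2020) showed that equivalences of this kind can fail when multiplicities are bounded.

**Additive combinatorics.** Step 1 of Lemma B.2 is a local form of the lemma of Chang (2002). Combining that lemma with the sampling of Croot and Sisask (2010) is due to Sanders (2012), and is the source of the exponent four. Schoen and Sisask (2016) developed the version for threefold convolutions that we adapt. Hatami et al. (2018) applied these tools to deterministic protocols for XOR functions. We prove the statements we need, because our boxes must have polynomial side length.

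## B Transcripts and Sums of Dense Random Vectors

**Lemma B.1.** *Run a scheme with memory $s$ on an initial dataset determined by $U_0$ and requests determined by $U_1,\dots,U_j$ respectively. Suppose these variables and $\omega$ are independent. Conditioned on the transcript $\pi=(\omega,\sigma_0,\dots,\sigma_j)$, the $U_i$ are independent, and each has its original law conditioned on a set determined by $\pi$. With probability at least $1-(j+1)2^{s-K}$, all these sets have measure at least $2^{-K}$.*

*Proof.* Given $\omega$, the states equal $\sigma_0,\dots,\sigma_j$ exactly when $U_0$ produces $\sigma_0$ and each later $U_i$ takes $\sigma_{i-1}$ to $\sigma_i$. This is a product event. The measure of its $i$th factor is the conditional probability of $\sigma_i$ given the earlier transcript. There are $2^s$ states, so those of conditional probability below $2^{-K}$ have total probability at most $2^{s-K}$. A union bound finishes the proof. ∎

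Call a transcript *good* if all its sets have measure at least $2^{-K}$. Let $Q_M=\{0,\dots,M-1\}^{\mathcal Z}$, and let $\beta_m$ be the law of a vector of $N$ independent $\mathrm{Bin}(m,1/2)$ variables. We often use that a box of side at most $M(1+1/N)$ has at most $eM^N$ points.

**Lemma B.2.** *Let $n,K,L,r$ be positive integers and $0<\eta\le1/4$, with $r\ge K+2\log_2(4/\eta)$. Put*
$$\ell=\lceil2r^2/\eta\rceil,\qquad m=1280Ln^2\ell^2,\qquad q=320Ln\ell,$$
*and let $M\ge2Nrm$. Let $Y=a+t_1+\dots+t_r$ be a sum of independent vectors, where:*

- *$a$ is uniform on a set $A\subseteq Q_M$ with $|A|\ge2^{-K}M^N$;*
- *each $t_j$ has law $\beta_m$ conditioned on a set of measure at least $2^{-L}$.*

*Then there is a map $\phi:\mathcal Z\to\{0,\dots,q\}^{20L}$ such that, for all datasets $x,x'$ of size at most $n$,*
$$\phi(x)=\phi(x')\quad\Longrightarrow\quad d_{\rm TV}(Y-x,\,Y-x')\le\eta .$$

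*Proof.* Let $\mu,\nu_j,\lambda$ be the laws of $a,t_j,Y$. Write $\hat f(\theta)=\sum_vf(v)e^{2\pi i\theta\cdot v}$ for $\theta\in(\mathbb R/\mathbb Z)^N$. Let $\|\theta\|$ be the largest distance from a coordinate of $\theta$ to an integer. We use the same notation in one dimension. Define
$$\Gamma=\Big\{\theta:\ \frac1r\sum_{j=1}^r|\hat\nu_j(\theta)|^2\ge\frac12\Big\},\qquad\rho=\frac1{16n\ell}.$$

**Step 1: few frequencies approximately span $\Gamma$.** Call $\theta_1,\dots,\theta_D$ *separated* if $\|\sum_i\epsilon_i\theta_i\|>\rho$ for every nonzero $\epsilon\in\{-1,0,1\}^D$. Suppose $\Gamma$ contains a separated family with $D=20L$. Consider the positive function
$$\Pi(v)=\prod_{i=1}^D\Big(1+\tfrac12\cos(2\pi\theta_i\cdot v)\Big).$$

Let $V_0$ be the difference of two independent samples from $\beta_m$. Then
$$\mathbb E\,e^{2\pi i\theta\cdot V_0}=\prod_z\cos^{2m}(\pi\theta_z)\le e^{-4m\|\theta\|^2}.$$
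Expand $\Pi$ into terms indexed by $\epsilon$. Their coefficients are positive and sum to $(3/2)^D$. Since $4m\rho^2=D$, separation gives
$$\mathbb E\,\Pi(V_0)\le1+(3/2)^De^{-D}\le2.$$

Now choose $j$ uniformly, and let $V$ be the difference of two independent samples from $\nu_j$. Its law is at most $4^L$ times that of $V_0$. Hence $\mathbb E\,\Pi(V)\le2\cdot4^L\le8^L$.

On the other hand, $\mathbb E\cos(2\pi\theta_i\cdot V)\ge1/2$ because $\theta_i\in\Gamma$. The concave function $\ln(1+y/2)$ lies above its chord on $[-1,1]$, so
$$\mathbb E\ln\Big(1+\tfrac12\cos(2\pi\theta_i\cdot V)\Big)\ge\tfrac34\ln\tfrac32+\tfrac14\ln\tfrac12>\tfrac18 .$$
Jensen's inequality gives $\mathbb E\,\Pi(V)\ge e^{D/8}>8^L$, a contradiction.

A maximal separated family $\theta_1,\dots,\theta_D$ in $\Gamma$ therefore has $D<20L$. By maximality, every $\theta\in\Gamma$ is within $\rho$ of some $\sum_i\epsilon_i\theta_i$ with $\epsilon\in\{-1,0,1\}^D$.

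**Step 2: the features.** Represent each $\theta_i$ in $[0,1)^N$. Set $\phi(z)_i=\lfloor q\theta_{i,z}\rfloor$, and pad with zeros to dimension $20L$. Suppose $\phi(x)=\phi(x')$ and put $u=x-x'$. Since $\|u\|_1\le2n$, we have $|\theta_i\cdot u|\le2n/q$ for each $i$. Thus
$$\|\theta\cdot u\|\le20L\cdot\frac{2n}q+2n\rho=\frac1{4\ell}\qquad\text{for all }\theta\in\Gamma. \tag{1}$$

**Step 3: a filter.** Let $\psi(j)=(\ell-|j|)_+/\ell^2$ for $j\in\mathbb Z$. This is the law of the difference of two independent uniform elements of $\{1,\dots,\ell\}$. Hence $0\le\hat\psi\le1$. Its variance is at most $\ell^2/6$, so
$$1-\hat\psi(\alpha)\le2\pi^2\|\alpha\|^2\ell^2/6\le4\ell^2\|\alpha\|^2. \tag{2}$$

Define $\kappa:\mathbb Z\to\mathbb R$ by $\hat\kappa=1-(1-\hat\psi)^r$. It is supported on $|j|\le r(\ell-1)$, and $0\le\hat\kappa\le r\hat\psi$. Write $\nabla\kappa(j)=\kappa(j)-\kappa(j-1)$. This function has at most $2r\ell$ nonzero values, and $\|\nabla\psi\|_2=\sqrt{2\ell}/\ell^2$. By Cauchy–Schwarz and Parseval,
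$$\|\nabla\kappa\|_1\le\sqrt{2r\ell}\cdot r\|\nabla\psi\|_2=2r^{3/2}/\ell\le\eta. \tag{3}$$

**Step 4: filtering along $u$.** Split $\lambda=\lambda_1+\lambda_2$, where $\lambda_1(v)=\sum_j\kappa(j)\lambda(v-ju)$. By (3),
$$\|\lambda_1-\lambda_1(\cdot-u)\|_1\le\eta .$$
The other part has Fourier transform
$$\hat\lambda_2(\theta)=\hat\mu(\theta)\cdot\prod_{j=1}^r\hat\nu_j(\theta)\cdot\big(1-\hat\psi(\theta\cdot u)\big)^r .$$
The last two factors have modulus at most one. Outside $\Gamma$, the middle factor has modulus at most $2^{-r/2}$ by the AM–GM inequality. On $\Gamma$, the last factor is at most $4^{-r}$ by (1) and (2). Parseval now gives
$$\|\lambda_2\|_2\le2^{-r/2}\|\mu\|_2=2^{-r/2}|A|^{-1/2}.$$

The support of $\lambda_2$ lies in a box of side $M+rm+2r\ell n\le M(1+1/N)$. So Cauchy–Schwarz gives
$$\|\lambda_2\|_1\le\sqrt e\cdot2^{(K-r)/2}\le\eta/2 .$$
Altogether $\|\lambda-\lambda(\cdot-u)\|_1\le2\eta$, which is the claim. ∎

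## C Missing Details from Section 3

### Proof of Theorem 3.1

If $s\ge N$, the histogram of the dataset is a suitable summation form. So assume $s<N$.

**Parameters.** Let $\tau=\lceil\log_2(1/\eta)\rceil$ and set
$$K=s+\tau+1,\qquad r=K+2\tau+4,\qquad\zeta=\frac\eta{6r},$$
$$k=\big\lceil8\zeta^{-2}\ln(2^{K+3}/\zeta)\big\rceil,\qquad L=k(K+2)+1 .$$
Then $L=O(K^4/\eta^2)$. Take $m$ and $q$ from Lemma B.2; both are polynomial in $ns/\eta$. Put $M'=Nm$ and $M=3N^2rm$.

**Dataset and requests.** Draw $a\in Q_M$ and $b\in Q_{M'}$ independently and uniformly. For a target $x$ with $|x|\le n$, run the scheme on
$$x_0=a+(n+M')\mathbf 1,\qquad y_1=M'\mathbf 1-b,\qquad y_2=n\mathbf 1+a+b-x .$$
Both requests are valid, they leave exactly $x$, and $|x_0|\le(nN/\eta)^{c_0}$. They are independent of the seed, so $w_2=F(x)$ with probability at least $1-\delta$.

The transcript $\pi=(\omega,\sigma_0,\sigma_1)$ does not depend on $x$. By Lemma B.1 it is good with probability at least $1-\eta$. Fix a good transcript. Then $a$ and $b$ are independent and uniform on sets $A\subseteq Q_M$ and $B\subseteq Q_{M'}$, each of density at least $2^{-K}$.

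For an integer vector $v\in[-n,M+M')^N$, let $f(v)\in\mathbb R^{\mathcal W}$ be the indicator vector of the answer to the second request $n\mathbf 1+v$ in state $\sigma_1$. Set $f=0$ elsewhere. Define
$$\bar f(v)=\mathbb E_{b\in B}\,f(v+b),\qquad g(v)=\mathbb E_{a\in A}\,\bar f(v+a).$$
Then $g(-x)$ is the law of $w_2$ given $\pi$. Norms on $\mathbb R^{\mathcal W}$ below are Euclidean.

**Approximating $B$ by a sample.** Call a tuple $(b_1,\dots,b_k)\in B^k$ *faithful* if
$$\Big\|\frac1k\sum_{i=1}^kf(v+b_i)-\bar f(v)\Big\|_2\le\zeta \tag{4}$$
for all but at most $\zeta|A|$ points $v\in\mathbb Z^N$.

Take a uniformly random tuple and fix $v$. The left side of (4) has mean at most $k^{-1/2}\le\zeta/2$. Changing one $b_i$ changes it by at most $2/k$. By McDiarmid's inequality, (4) fails with probability at most $e^{-k\zeta^2/8}\le\zeta2^{-K-3}$.

The left side vanishes outside a box of side $M+2M'+n\le M(1+1/N)$, which has at most $e2^K|A|$ points. The expected number of failures is therefore at most $\zeta|A|/2$. By Markov's inequality, at least half of the tuples are faithful.

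**A dense set of shifts.** Fix $t\in\{0,\dots,m\}^N$. Adding $t$ to each entry maps the faithful tuples injectively into $(Q_{M'+m})^k$. Since $M'+m=M'(1+1/N)$, the image has density at least $\frac12(2^{-K}/e)^k\ge2^{-L}$.

Averaging over $t\sim\beta_m$, we find a single tuple $(b_1^*,\dots,b_k^*)$ such that
$$T=\{t:\ (b_1^*-t,\dots,b_k^*-t)\text{ is faithful}\}$$
has $\beta_m(T)\ge2^{-L}$.

Let $f^*(v)=\frac1k\sum_if(v+b_i^*)$. For $t\in T$, inequality (4) at the point $v+t$ says that $\|\bar f(v+t)-f^*(v)\|_2\le\zeta$, except for at most $\zeta|A|$ values of $v$. At the exceptional values the distance is at most $2$. Averaging over any translate of $A$ gives
$$\|g(v+t)-\mathbb E_{a\in A}f^*(v+a)\|_2\le3\zeta\qquad\text{for all }v\in\mathbb Z^N .$$
Fix $t_0\in T$. By the triangle inequality,
$$\|g(v+t-t_0)-g(v)\|_2\le6\zeta\qquad\text{for all }v\in\mathbb Z^N,\ t\in T. \tag{5}$$

**Extracting the features.** Draw $t_1,\dots,t_r$ independently from $\beta_m$ conditioned on $T$, and let $Y=a+t_1+\dots+t_r$. Applying (5) $r$ times and averaging gives
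$$\|g(v)-\mathbb E\,\bar f(Y+v-rt_0)\|_2\le6r\zeta=\eta\qquad\text{for all }v. \tag{6}$$

Let $\phi_\pi$ be the map that Lemma B.2 provides for $Y$. Suppose $|x|,|x'|\le n$ and $\phi_\pi(x)=\phi_\pi(x')$. Then $Y-x$ and $Y-x'$ are within total variation $\eta$. Since $\|\bar f\|_2\le1$ pointwise, the expectations in (6) at $v=-x$ and $v=-x'$ differ by at most $2\eta$. Therefore
$$\|g(-x)-g(-x')\|_2\le4\eta. \tag{7}$$

**The summation form.** Its seed is $(\omega,a,b)$, which determines $\pi$. Its feature map is $\phi_\pi$ if $\pi$ is good, and zero otherwise. Given a sum, the decoder finds the lexicographically first dataset $x'$ of size at most $n$ with that sum. It returns the scheme's answer to the second request $n\mathbf 1+a+b-x'$.

Given $\pi$ and $x$, the dataset $x'$ is fixed, so the output has law $g(-x')$. For good $\pi$, (7) shows that this law gives $F(x)$ probability at least $\Pr[w_2=F(x)\mid\pi]-4\eta$. Averaging over $\pi$ gives success probability at least $1-\delta-5\eta$.

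If the scheme is deterministic, fix any good $\pi$. Then $g(-x)$ is the indicator vector of $F(x)$. Distinct indicator vectors are at distance $\sqrt2>4\eta$. So (7) shows that $\phi_\pi(x)$ determines $F(x)$. ∎

## D Missing Details from Section 4

### Proof of Theorem 4.1

As before, assume $s<N$ and let $\tau=\lceil\log_2(1/\eta)\rceil$. Set
$$r=R-1=2s+6\tau+8,\qquad K=L=r-2\tau-4 .$$
Take $m$ and $q$ from Lemma B.2, and let $M=2Nrm$.

Independently draw $a$ uniformly from $Q_M$ and $t_1,\dots,t_r$ from $\beta_m$. Put $Y=a+\sum_jt_j$. For a target $x$ with $|x|\le n$, run the scheme on
$$x_0=a+(n+rm)\mathbf 1,\qquad y_j=m\mathbf 1-t_j\quad(j\le r),\qquad y_R=n\mathbf 1+Y-x .$$
The requests are valid, they leave $x$, and $|x_0|\le(nN/\eta)^{c_0}$. Hence $\Pr[w_R\in E]\le e^\varepsilon P_x(E)+\delta$ for every $E$.

The transcript $\pi=(\omega,\sigma_0,\dots,\sigma_r)$ does not depend on $x$. By Lemma B.1, it fails to be good with probability at most
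$$(r+1)2^{s-K}\le2^{r/2+s-K}=2^{-\tau}\le\eta .$$
For good $\pi$, apply Lemma B.2 to the conditional law of $Y$ to obtain $\phi_\pi$. Otherwise set $\phi_\pi=0$.

The summation form has seed $(\pi,Y)$ and feature map $\phi_\pi$. Its decoder finds the first dataset $x'$ of size at most $n$ with the given sum, and returns the answer to the last request $n\mathbf 1+Y-x'$.

Given a good $\pi$ and the input $x$, the dataset $x'$ is fixed, and $Y-x'$ is within total variation $\eta$ of $Y-x$. So the output is within total variation $2\eta$ of $w_R$, which proves the theorem. ∎

## E Missing Details from Section 5

### E.1 Proof of Theorem 5.1

**Part 1.** Run the ticketed scheme on the fixed dataset $n\mathbf 1$, with users $(z,i)$ for $z\in\mathcal Z$ and $1\le i\le n$. Its initial state and all tickets depend only on the seed, so the central scheme can recompute them at any time.

To learn $x$, delete the users $(z,i)$ with $i>x_z$, and store the resulting state. To unlearn $y\le x$, delete the users $(z,i)$ with $i\le y_z$, and return the answer. These users are still present, and they can be named without knowing $x$. The remaining dataset is $x-y$. Neither request depends on the seed, so the guarantee carries over.

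**Part 2.** Run the ticketed scheme on $n2^p\mathbf 1$. For each $z$, some $n$ users with example $z$ hold the same ticket. Fix such a group.

To learn $x$, delete everyone except $x_z$ members of the group of each $z$, and store the state. To serve a request $y$, delete $y_z$ remaining members of each group. The input to $\mathsf{Unlearn}$ is the same whichever members these are, so it can be formed from $y$ alone. ∎

### E.2 Proof of Corollary 5.2

Train on $z_1,\bar z_1,\dots,z_d,\bar z_d$, and draw $J\in\{0,1\}^d$ uniformly. The first request deletes each $z_j$ with $J_j=0$.

For a given $i$, let the second request delete every $\bar z_j$ with $j\ne i$ and every remaining $z_j$ with $j>i$. This request and its tickets are determined by $i$, $J_{>i}$ and $\omega$.

If $J_i=1$, both $z_i$ and $\bar z_i$ remain, so the data are unrealizable. If $J_i=0$, only examples among $z_1,\dots,z_{i-1},\bar z_i$ remain, so the data are realizable. Thus $(\sigma_1,J_{>i},\omega)$ predicts $J_i$ with error at most $\delta$. By the chain rule and Fano's inequality,
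$$s\ge I(J;\sigma_1\mid\omega)=\sum_{i=1}^dI(J_i;\sigma_1\mid J_{>i},\omega)\ge(1-H_2(\delta))\,d .\qquad∎$$

### E.3 Proof of Corollary 5.3

Write the ticket length for size $n'$ as $p\le(1-\gamma)\log_2n'+p_0$, where $p_0=\mathrm{poly}(\log N,\log|\mathcal W|)$. Given $n$, choose $n'=\lceil(nN2^{p_0})^{1/\gamma}\rceil$. Then $nN2^p\le n'$ and $\log n'=\mathrm{poly}(\log n,\log N,\log|\mathcal W|)$. Part 2 of Theorem 5.1 gives a space-efficient deterministic central scheme for two requests, and Corollary 3.2 gives the summation form. ∎
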